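\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}[theorem]{Fact}

\title{Reversed Comparators Speed Up Periodic Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A $p$-periodic comparator network repeats its first $p$ stages. The fastest
known $p$-periodic merging networks, due to Piotr\'ow, run in time about
$\frac{2p}{p-2}\log N$, more than twice the time of non-periodic merging. All
their comparators are standard, that is, they put the minimum into the register
with the smaller number. Without periodicity this restriction costs nothing. We
show that with periodicity it costs a constant factor. Let the two sorted
sequences be given in the odd and even registers. For each $p\ge5$ and
infinitely many $N$ we construct a $p$-periodic network with reversed
comparators that merges in time at most $\frac{p}{p-4}\log N+1$; its last pass
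ends after three stages. This is optimal up to the constant 4: for an absolute
constant $c_0>0$, every $p$-periodic merging network needs time
$(1+c_0/p)\log N-O(\log\log N)$. In contrast, for large $N$ a standard
$p$-periodic network needs time $1.385\log N-p$, and a standard 3-periodic one
needs time $2.33\log N$.
\end{abstract}

\section{Introduction}

Merging is one of the few tasks whose complexity on comparator networks is known
almost exactly. Batcher's networks \cite{b} merge two sorted sequences of total
length $N=2^k$ in $\log N$ parallel steps, which is optimal (logarithms are
binary). Miltersen, Paterson and Tarui \cite{mpt}, improving on Yao and Yao
\cite{yy}, proved that the number of comparators in these networks is
asymptotically optimal as well.

A comparator network works on registers $0,\ldots,N-1$, each holding one key. A
comparator $[i:j]$ puts the smaller of the keys from registers $i$ and $j$ into
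$i$, its \emph{min end}, and the larger into $j$, its \emph{max end}. It is
\emph{standard} if $i<j$ and \emph{reversed} otherwise. A stage is a set of
comparators on disjoint pairs of registers. A network is a sequence of stages
$S_1,\ldots,S_T$, and $T$ is its running time. It is standard if all its
comparators are. As in \cite{p3}, the network is \emph{$p$-periodic} if
$S_{t+p}=S_t$ for $1\le t\le T-p$, where $T$ need not be a multiple of $p$. One
run through $S_1,\ldots,S_p$ is a \emph{pass}. Only one pass has to be built,
and each register has at most $p$ neighbours.

Sorting networks of period $\log N$ were found by Dowd et al.\ \cite{dpsr} and
by Canfield and Williamson \cite{cw}, and sorting networks of constant period
and polylogarithmic running time by Kuty{\l}owski et al.\ \cite{klow}. For
merging, Kuty{\l}owski, Lory\'s and Oesterdiekhoff \cite{klo} reached time
$12\log N$ with period 3, and times approaching $2.25\log N$ with larger
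constant periods. Piotr\'ow reduced the time to $6\log N$ for period 3 and asked
whether his bound is optimal \cite{p3}. He then obtained
$\frac{2p}{p-2}\log N+O(p)$ for every $p\ge4$ \cite{pp}. His construction merges
many pairs of subsequences in a pipeline, and its constant stays above 2 however
large $p$ is. For $p\ge3$ we know of no earlier lower bound beyond counting the
registers that one key can reach. This count gives $1.44\log N$ for $p=3$, as
for broadcasting in graphs of degree three \cite{bhlp}, and its constant tends
to 1 exponentially fast as $p$ grows.

Piotr\'ow's networks are standard. This looks like a harmless convention,
because the reversed comparators of any sorting network can be untangled at no
cost \cite[Exercise 5.3.4--16]{k}, and the same procedure works for merging from
odd and even registers. Untangling, however, need not preserve the period. So we
ask: \emph{does the restriction to standard comparators slow down periodic
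merging?}

In this paper we show that it does. For inputs in odd and even registers, the
best constant in front of $\log N$, taken as a lower limit over $N$, is
$1+\Theta(1/p)$ when reversed comparators are allowed. For standard networks it
is at least $1.385$ for every constant $p$. Our networks are faster than those
of \cite{pp} for all $p\ge7$, and faster than all standard $p$-periodic networks
for all $p\ge15$, when $N$ is large. We do not improve the upper bounds for
$p\le6$.

The construction is Batcher's bitonic merger, run in the manner of Stone
\cite{st} by rotating the bits of register numbers. A comparator network has no
wires with which to perform a rotation. But after the first step of the merger
we know which half of the keys is the smaller one, and a comparator between the
halves can then be forced to exchange. Moving keys through comparators with a
known outcome is also the idea behind the column movements in
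\cite{klo,p3}, and the routing of a permutation by two matchings is well known
\cite{acg}. The main work lies in the two lower bounds.

\section{Periodic merging networks}

Throughout, $N=2n$. A sequence $(x_0,\ldots,x_{N-1})$ is \emph{2-sorted} if both
$(x_0,x_2,\ldots)$ and $(x_1,x_3,\ldots)$ are sorted. Unless another placement
of the inputs is named, a \emph{merging network} is one that sorts all 2-sorted
inputs.

For the construction let $n=2^k$. We write $(c,w)$ for the register $cn+w$,
where $c\in\{0,1\}$ and $w=\sum_{j=0}^{k-1}w_j2^j$. Indices of bits are taken
modulo $k$. Let
\[ E_j=\{[(c,w):(c,w+2^j)] : c\in\{0,1\},\ w_j=0\}. \]
A state of the registers is \emph{split} if no key in the lower half ($c=0$)
exceeds a key in the upper half ($c=1$). We recall the bitonic merger in the
following form.

\begin{proposition}[Batcher \cite{b}]\label{bitonic}
Let $a_0\le\dots\le a_{n-1}$ and $b_0\le\dots\le b_{n-1}$. Let $z_0$ be the
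state with $\min(a_i,b_{n-1-i})$ in register $(0,i)$ and $\max(b_i,a_{n-1-i})$
in register $(1,i)$, for $0\le i<n$. Let $z_m$ be obtained from $z_0$ by the
stages $E_{k-1},\ldots,E_{k-m}$. Then every $z_m$ is split and $z_k$ is sorted.
\end{proposition}

Let $\pi_0$ and $\pi_1$ be conjugate permutations of $\{0,\ldots,n-1\}$. Every
permutation is conjugate to its inverse, so we can fix a permutation $\psi$ with
$\psi\pi_0^{-1}=\pi_1\psi$. We define two stages
\begin{align*}
X(\pi_0,\pi_1)&=\{[(1,\psi w):(0,w)] : 0\le w<n\},\\
Y(\pi_0,\pi_1)&=\{[(0,\pi_0w):(1,\psi w)] : 0\le w<n\}.
\end{align*}
The first consists of reversed comparators. We need three more stages:
\begin{align*}
H&=\{[i:N-1-i] : 0\le i<n\},\\
G&=\{[2i:N-1-2i] : 0\le i<n\},\\
Z&=\{[2i+1:2i+n] : 0\le i<n/2\}.
\end{align*}
Let $R$ be the rotation $(Rw)_j=w_{j-1}$. For $c\in\{0,1\}$ let $\gamma_c(w)=w$
if $w_0=c$; otherwise let $\gamma_c$ complement the bits $w_1,\ldots,w_{k-1}$.
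Complementing all bits commutes with $R$ and conjugates $\gamma_0$ to
$\gamma_1$. Hence $\gamma_0R^d$ and $\gamma_1R^d$ are conjugate for each $d$.

\begin{definition}
Let $q\ge2$. For $p\ge5$ put $d=p-4$ and $k=qd+1$. The network $B^p_q$ is the
$p$-periodic network with $pq+3$ stages whose pass is
\[ G,\ Z,\ E_0,E_{-1},\ldots,E_{1-d},\ X(\gamma_0R^d,\gamma_1R^d),\
   Y(\gamma_0R^d,\gamma_1R^d). \]
For $p\ge4$ put $d=p-3$ and $k=qd$. The network $C^p_q$ consists of $q$ passes of
\[ H,\ X(R^d,R^d),\ Y(R^d,R^d),\ E_{d-1},\ldots,E_0. \]
\end{definition}

\begin{theorem}\label{upper}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] For $p\ge5$, $B^p_q$ is a $p$-periodic merging network on
$N=2^{q(p-4)+2}$ registers with running time at most $\frac{p}{p-4}\log N+1$.
\item[(ii)] For $p\ge4$, $C^p_q$ merges two sorted sequences given in the lower
and upper halves of $N=2^{q(p-3)+1}$ registers in time less than
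$\frac{p}{p-3}\log N$.
\end{enumerate}
\end{theorem}

No standard network of constant period approaches time $\log N$ in this way.

\begin{theorem}\label{standard}
For all sufficiently large $N$ and all $p\ge3$, a standard $p$-periodic network
that sorts all 2-sorted inputs has running time at least $1.385\log N-p$. If
$p=3$, its running time is at least $2.33\log N$.
\end{theorem}

\begin{corollary}\label{stable}
The same bounds hold for every $p$-periodic merging network, standard or not,
in which one pass leaves sorted inputs unchanged.
\end{corollary}

The last theorem shows that the dependence on $p$ in Theorem \ref{upper} has the
right order.

\begin{theorem}\label{general}
There is a constant $c_0>0$ with the following property. Let $p\ge3$, and let a
$p$-periodic network with arbitrary comparators merge two sorted sequences of
length $N/2$, given in any fixed registers. Then its running time is at least
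$(1+c_0/p)\log N-\log\log N-O(1)$.
\end{theorem}

\section{Proof of Theorem \ref{upper}}

We may assume that the keys are distinct.

\begin{fact}\label{perm}
On a split state, the stages $X(\pi_0,\pi_1)$, $Y(\pi_0,\pi_1)$ move the key of
each register $(c,w)$ to $(c,\pi_cw)$.
\end{fact}
\begin{proof}
Every comparator of $X$ exchanges its keys. Then the smaller keys occupy the
upper half, so every comparator of $Y$ exchanges too. The key of $(0,w)$ travels
through $(1,\psi w)$ to $(0,\pi_0w)$. The key of $(1,\psi w)$ travels through
$(0,w)$ to $(1,\psi\pi_0^{-1}w)=(1,\pi_1\psi w)$. \qed
\end{proof}

For a state $z$, let $Rz$ be the state obtained by moving the key of each
$(c,w)$ to $(c,Rw)$. As mappings of states, $E_jR=RE_{j-1}$, and $R^k$ is the
identity.

\begin{fact}\label{gz}
The stages $G,Z$ transform the input with $a_i$ in register $2i$ and $b_i$ in
register $2i+1$ into $Rz_0$. On a split state they move the key of each register
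$(c,w)$ to $(c,\gamma_cw)$.
\end{fact}
\begin{proof}
On the given input, $G$ puts $\min(a_i,b_{n-1-i})$ into register $2i$ and
$\max(b_i,a_{n-1-i})$ into register $2i+1$. The $n$ smaller keys are now in the
even registers, so every comparator of $Z$ exchanges. This interchanges the
highest and the lowest bit of the register number, and takes the key of register
$2i+c$ to $(c,Ri)$.

On a split state, $G$ leaves the key of $(c,w)$ in place if $w_0=c$. Otherwise
it moves that key to the register with all $k+1$ bits complemented. Again the
smaller keys are now in the even registers. So $Z$ exchanges exactly the keys
that $G$ has moved, and restores their bits $c$ and $w_0$. \qed
\end{proof}

To prove (i), we claim that for $0\le i\le q$ the state after the second stage
of pass $i+1$ is $R^{1+id}z_{id}$. For $i=0$ this is Fact \ref{gz}. Let the
claim hold for some $i<q$. Since $E_{-m}R^{1+id}=R^{1+id}E_{k-1-id-m}$, the next
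$d$ stages produce $R^{1+id}z_{(i+1)d}$, which is split. By Facts \ref{perm} and
\ref{gz}, the stages $X,Y,G,Z$ then act on half $c$ as
$\gamma_c\gamma_cR^d=R^d$. This proves the claim. For $i=q$ the state is
$R^kz_{k-1}=z_{k-1}$, and the last stage $E_0$ turns it into $z_k$. The running
time is $pq+3=\frac pd(\log N-2)+3\le\frac pd\log N+1$.

In (ii), the first stage $H$ produces $z_0$, and $H$ does nothing to a split
state. By the same induction, the state after pass $i$ is $R^{id}z_{id}$. After
$q$ passes it is $z_k$, and $pq=\frac pd(\log N-1)$. \qed

\section{Proof of Theorem \ref{standard}}

Fix a standard $p$-periodic merging network $S_1,\ldots,S_T$. We may assume
$T\le2\log N$. The \emph{length} of $[u:v]$ is $v-u$. A \emph{gate} is an
occurrence of a comparator in a particular stage. It is \emph{active} if it
exchanges its keys on some 2-sorted input with distinct keys. We write $\ell(e)$
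for the length of a gate $e$.

We show that long gates cannot be active late in the computation, and that many
long gates must be active. A periodic network has to keep repeating its long
comparators after they have become useless, and this wastes a constant fraction
of its gates.

\subsection{Deadlines for Long Comparators}

The next lemma is in the spirit of the restrictions on the last layers of
sorting networks in \cite{cod}.

\begin{lemma}\label{deadline}
Let $\varphi=(1+\sqrt5)/2$. An active gate of length $\ell$ in stage $t$
satisfies $\ell<2^{T-t+1}$. If $p=3$, it also satisfies
$\ell<2\varphi^{T-t+2}$.
\end{lemma}
\begin{proof}
Let the gate be $[u:v]$, and consider the 2-sorted permutations of
$0,\ldots,N-1$. Any two of them are joined by a path of such permutations, each
step of which interchanges two consecutive keys. In one step the content of any
register at any given time changes by at most 1, since $\min$ and $\max$ have
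this property.

Follow a path from the sorted input to an input on which the gate exchanges. The
two keys entering the gate start as $u<v$ and end in the opposite order. Hence
each integer $r\in[u,v]$ enters the gate on some input of the path. The key $r$
must finish in register $r$. So at least $\ell+1$ registers can be reached from
the gate.

Each of the remaining $T-t$ stages at most doubles the number of reachable
registers, which gives the first bound. Now let $p=3$, and let $\nu_s$ be the
number of registers first reached in stage $t+s$, with $\nu_0=2$ and
$\nu_{-1}=0$. A register leads to new registers only in the two stages after it
is first reached, because its comparators then start to repeat. Thus
$\nu_s\le\nu_{s-1}+\nu_{s-2}$, so $\nu_s\le2\varphi^s$ and
$\sum_{s\le T-t}\nu_s\le2\varphi^{T-t+2}$. \qed
\end{proof}

\begin{corollary}\label{budget}
Let $T_1=T+p$, $T_2=T+6$ and $\kappa=1/\log\varphi$. Then
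\begin{equation}\label{bud1}
\sum_{e\text{ active}}\frac1{T_1-\log\ell(e)}\le n .
\end{equation}
If $p=3$, then also
\begin{equation}\label{bud2}
\sum_{e\text{ active},\ \ell(e)\ge2}\frac1{T_2-\kappa\log\ell(e)}\le\frac{n+1}3 .
\end{equation}
All denominators are at least 1.
\end{corollary}
\begin{proof}
By Lemma \ref{deadline}, a gate of length $\ell$ can be active only in stages
$t\le T+1-\log\ell$. So each gate of the first pass has at most
$(T_1-\log\ell)/p$ active repetitions, itself included. The first pass has at
most $pn$ gates, and (\ref{bud1}) follows.

For $p=3$ the deadline is $t\le T+4-\kappa\log\ell$, which allows at most
$(T_2-\kappa\log\ell)/3$ active repetitions. The sorted input with the keys $u$
and $u+1$ interchanged is 2-sorted, and no standard comparator other than
$[u:u+1]$ changes it. Hence a pass contains all $2n-1$ comparators of length 1,
and at most $n+1$ other gates. \qed
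\end{proof}

\subsection{Analysis of Shifted Inputs}

Let $g(x)=\max(0,1-|1-x|)$.

\begin{lemma}\label{transport}
For each integer $D$ with $1\le D\le n$ we have
$\sum_{e\text{ active}}g(\ell(e)/D)\ge n-D$.
\end{lemma}
\begin{proof}
Take the input with $x_u=u+D$ for even $u$ and $x_u=u-D$ for odd $u$. It is
2-sorted and its keys are distinct. Call $x_u-u$ the displacement at $u$, where
$x_u$ is the current content of register $u$.

Suppose that a gate $[u:v]$ of length $\ell$ exchanges keys with displacements
$\alpha$ at $u$ and $\beta$ at $v$. Then $\alpha-\beta>\ell$, and the new
displacements $\alpha-\ell$ and $\beta+\ell$ lie between $\beta$ and $\alpha$.
So all displacements stay in $[-D,D]$, and $\ell<2D$. The function
$|\alpha|-|\alpha-\ell|$ is non-decreasing in $\alpha$, hence at most
$D-|D-\ell|$. The same bound holds for $|\beta|-|\beta+\ell|$. Therefore the
exchange decreases $\sum_u|x_u-u|$ by at most $2Dg(\ell/D)$.

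Initially this sum is $2nD$. The input contains all integers from $D-1$ to
$N-D$, and exactly $D-1$ smaller keys. In the sorted output, then, all but
$2(D-1)$ displacements are zero, and the sum is at most $2D^2$. \qed
\end{proof}

Let $A(s)$ be the number of active gates with $\log\ell(e)\ge s$, and let
$L=\log N-\log T-6$.

\begin{lemma}\label{tail}
For $0\le s\le L$ we have $A(s)\ge\frac n2(L-s)$. For large $N$ we also have
$A(0)\ge nL$.
\end{lemma}
\begin{proof}
For $\ell\ge1$ choose $j$ with $x=\ell/2^j\in[1,2)$. Then
\[ \sum_{r\ge0}g(\ell/2^r)=(2-x)+\frac x2+\frac x4+\dots=2 . \]
Add the inequalities of Lemma \ref{transport} for $D=2^r$ over all integers $r$
with $s+\log T\le r\le\log n$. A gate counted by $A(s)$ contributes at most 2.
Since $g(x)\le x$, each of the at most $nT$ other gates contributes at most
$2/T$. Thus
\[ 2A(s)+2n\ge n(\log n-s-\log T-1)-2n , \]
which is the first claim.

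The active gates alone form a merging network. By the theorem of Miltersen,
Paterson and Tarui \cite{mpt}, any network that merges two sequences of length
$n$ has at least $n\log n-O(n)$ comparators. As $T\to\infty$ with $N$, the
second claim follows. \qed
\end{proof}

\subsection{Proofs of Theorem \ref{standard} and Corollary \ref{stable}}

By Lemma \ref{tail} there is an active gate with $\log\ell(e)\ge s$ for every
$s<L$. Hence $T_1>L$, and $T_2>\kappa L$ if $p=3$. Put $x=L/T_1<1$. Writing the
sum in (\ref{bud1}) in terms of $A$, we obtain
\begin{align*}
n&\ge\frac{A(0)}{T_1}+\int_0^L\frac{A(s)\,ds}{(T_1-s)^2}\\
 &\ge nx+\frac n2\int_0^L\frac{(L-s)\,ds}{(T_1-s)^2}
  =nx+\frac n2\bigl(-\ln(1-x)-x\bigr).
\end{align*}
So $x-\ln(1-x)\le2$, which implies $x<0.7216$ and $T+p>1.3858\,L$. Since
$L\ge\log N-\log\log N-7$, the first bound follows.

For $p=3$ we treat (\ref{bud2}) in the same way and integrate by parts:
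\begin{align*}
\frac{n+1}3&\ge\frac{A(1)}{T_2-\kappa}
   +\int_1^L\frac{\kappa A(s)\,ds}{(T_2-\kappa s)^2}\\
 &\ge\frac n2\int_1^L\frac{ds}{T_2-\kappa s}
  =\frac n{2\kappa}\ln\frac{T_2-\kappa}{T_2-\kappa L}.
\end{align*}
Hence $T\ge\kappa L/(1-\mathrm{e}^{-2\kappa/3})-O(1)$. The coefficient of $L$ is
$2.3337\ldots$, and Theorem \ref{standard} is proved.

For Corollary \ref{stable}, run the given network on the input $(0,\ldots,N-1)$.
Replace each gate that receives keys $r<r'$ in this run by $[r:r']$. By
induction on the stages, on any input, register $r$ of the new network has the
same content as the register of the old network that holds $r$ in this run. The
run ends sorted, so both networks give the same outputs. The run is also
$p$-periodic, so the new, standard network is $p$-periodic. \qed

\section{Proof of Theorem \ref{general}}

Fix a network $S_1,\ldots,S_T$ as in the theorem. We may assume that $N$ is
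large and $T\le2\log N$. As in the entropy argument of \cite{mpt}, we measure
how fast the possible ranks of a key are separated. If $T$ is close to $\log N$,
almost every comparison must halve them. We show that halving comparisons
confine the contents of two compared registers to disjoint ranges. The
comparator between these registers then cannot halve anything when it is
repeated $p$ stages later.

Let $0<\varepsilon\le1/6$ be a small absolute constant, to be fixed in Lemma
\ref{rigid}. Put $\Lambda=(n+1)/T$ and $M=n(n+1)$.

\subsection{Reduction to Analysis of Pieces}

For real $y\in[0,n+1)$, \emph{input $y$} has $1,2,\ldots,n$ as its first
sequence. Its second sequence consists of $\lfloor y\rfloor$ copies of $0$
followed by copies of $n+1$. The keys $1,\ldots,n$ are called \emph{proper}.

At any given time, the content of a register is a non-increasing step function
$f$ of $y$. It is proper on an interval $[\alpha_f,\beta_f)$, equal to $n+1$
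before it and to $0$ after it. For a proper key $i$, a non-empty set $f^{-1}(i)$
is an interval, which we call a \emph{piece} with value $i$. The pieces with
value $i$, over all registers, partition $[0,n+1)$. So the total length of all
pieces is always $M$. Initially each piece has length $n+1$, and at the end each
has length 1.

Let a comparator receive functions $f$ and $g$, and let $P$ be a piece of $f$
with value $i$. The left part of $P$, where $g>i$, goes to the min end. The
right part, where $g<i$, goes to the max end. If both parts are non-empty, we
say that $P$ is \emph{cut} at their common endpoint; $g$ has a jump there.

\begin{fact}
Pieces never merge. Thus the pieces after a stage are the uncut pieces and the
parts of the cut ones.
\end{fact}
\begin{proof}
Fix a proper key $i$ and an integer $j\in[1,n]$. Let $V$ be the set of registers
with contents $>i$ on input $j-1$, and let $W$ be the set of those with contents
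$\ge i$ on input $j$. The two sets have the same size. Let $v$ hold $i$ on input
$j$. By monotonicity $W\setminus\{v\}\subseteq V$, and $v$ holds at least $i$ on
input $j-1$. So $V=W$ exactly when the key $i$ lies in different registers on
the two inputs. The indicator vectors of $V$ and $W$ evolve as 0-1 inputs of the
network. Once equal, they remain equal. \qed
\end{proof}

\begin{definition}
A piece $P$ is \emph{fair} at stage $t$ if $|P|\le2\Lambda$ and stage $t$ cuts
it into two parts of length at least $(\frac12-\varepsilon)|P|$ each. Every
other piece present before stage $t$ is \emph{unfair}. Let $U_t$ be the total
length of these unfair pieces, and let $U=\sum_tU_t$.
\end{definition}

Let $h$ be the binary entropy function. Put $\delta=1-h(\frac12-\varepsilon)>0$
and $\Delta=T-\log\Lambda$.

\begin{lemma}\label{entropy}
$U\le M\Delta/\delta$. In particular, $\Delta\ge0$.
\end{lemma}
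\begin{proof}
The potential $\sum_P|P|\log\min(|P|,\Lambda)$ falls from $M\log\Lambda$ to $0$.
Cutting $P$ in proportions $\theta\le\frac12$ and $1-\theta$ decreases it by at
most $h(\theta)|P|\le|P|$. If $|P|>2\Lambda$, only the shorter part contributes,
and the decrease is at most $|P|\,\theta\log\frac1{2\theta}<0.27|P|$. So an
unfair piece decreases the potential by at most $(1-\delta)|P|$. Summing over
all stages gives $M\log\Lambda\le MT-\delta U$. \qed
\end{proof}

\begin{definition}
Let a comparator of stage $t$ receive $f$ and $g$, and let $B$ be the union of
the unfair pieces of $f$ and $g$. The comparator is \emph{good at} $y$ if
\begin{enumerate}
\item[(a)] $f(y)$ and $g(y)$ are proper, and $y$ is at distance more than
$20\Lambda$ from each of $\alpha_f,\beta_f,\alpha_g,\beta_g$;
\item[(b)] $|J\cap B|\le\varepsilon|J|$ for every interval $J$ containing $y$.
\end{enumerate}
A triple $(y,u,t)$ is \emph{bad} if register $u$ holds a proper key before stage
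$t$ on input $y$, but $S_t$ has no comparator on $u$ that is good at $y$.
\end{definition}

Note that (b) implies $y\notin B$. We measure a set of triples by its length in
$y$, summed over $u$ and $t$.

\begin{lemma}\label{badmeasure}
The bad triples have measure at most $4U/\varepsilon+320M$.
\end{lemma}
\begin{proof}
If $u$ has no comparator in $S_t$, all its pieces are unfair, and they account
for its bad triples. Now consider a comparator receiving $f$ and $g$. The points
within $20\Lambda$ of $\alpha_f,\beta_f,\alpha_g,\beta_g$ have measure at most
$160\Lambda$. By the Hardy--Littlewood weak-type inequality on the line, the
points violating (b) have measure at most $2|B|/\varepsilon$.

Let $y$ lie outside these two sets, and let $f(y)$, say, be proper. The piece of
$f$ at $y$ is fair, so it is cut at a point within $2\Lambda$ of $y$. This point
lies in $[\alpha_g,\beta_g]$, and $y$ is far from $\alpha_g$ and $\beta_g$.
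Hence $g(y)$ is proper too, and the comparator is good at $y$.

The two registers of the comparator therefore contribute at most
$320\Lambda+4|B|/\varepsilon$. There are at most $nT$ comparators in all stages,
and $\Lambda nT=M$. \qed
\end{proof}

\subsection{Analysis of Good Comparators}

Let a register hold the function $f$, and let $y$ lie in its piece $[l,r)$ of
length $\lambda$. The \emph{window} of the register at $y$ is the open real
interval
\[ \bigl(f(r+\lambda/2),\ f(l-\lambda/2)\bigr). \]
We use windows only just before or after a good comparator, where both arguments
lie in the domain of $f$.

\begin{lemma}\label{rigid}
If $\varepsilon$ is small enough, the following holds for every comparator that
is good at $y$.
\begin{enumerate}
\item[(i)] The windows at $y$ of its two registers after the stage are
non-empty, and each lies in the intersection of their two windows before the
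stage.
\item[(ii)] After the stage, the window of the min end has the larger of the two
keys compared on input $y$ as its upper endpoint. The window of the max end has
the smaller of them as its lower endpoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the comparator receive $f$ and $g$, where $f(y)>g(y)$. Let $P_0$ be the
piece of $f$ at $y$; it is fair. Rescale the axis so that $P_0=[-1,1)$, and let
$J=[-10,10]$. Since the new unit is at most $\Lambda$, both functions are proper
on $J$ by (a). By (b), $|J\cap B|\le20\varepsilon$.

We claim that there are fair pieces $P_{-2},\ldots,P_3$, belonging to $f$ for
even indices and to $g$ for odd ones, with values $x_{-2}>\dots>x_3$, such that
$P_i$ has endpoints $i-1+O(\varepsilon)$ and $i+1+O(\varepsilon)$. All implied
constants are absolute.

Suppose that $P_i$ has been found, where $0\le i\le2$. Let $f_1$ be the function
to which it belongs and $f_2$ the other one. Let $r$ be the right endpoint of
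$P_i$, and let $m=i+O(\varepsilon)$ be its cut point. The function $f_2$ jumps
at $m$ and is below $x_i$ on $[m,r)$. A piece of $f_2$ contained in $[m,r)$ is
not cut, so such pieces have total length at most $20\varepsilon$. Hence some
piece $Q$ of $f_2$ starts in $[m,m+20\varepsilon]$ and extends beyond $r$. Its
value is less than $x_i$. As $|Q\cap J|>20\varepsilon$, the piece $Q$ is fair.

The cut point $m'$ of $Q$ satisfies $m'\ge r$. The interval $[r,m')$ is a union
of pieces of $f_1$ whose values exceed the value of $Q$. These pieces are not
cut, so $m'\le r+20\varepsilon$. Thus the left part of $Q$ has length
$1+O(\varepsilon)$, and by fairness so does its right part. We take $P_{i+1}=Q$.
The pieces $P_{-1}$ and $P_{-2}$ are found symmetrically, going to the left.
This proves the claim.

The point $y$ lies in the right part of $P_0$, and the piece of $g$ at $y$ is
fair. So that piece is $P_1$. Fix $\varepsilon$ so small that all the errors
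above, including those of the cut points, are below $1/20$. Before the stage,
the window of $f$ is read off at $2$ and $-2$, and that of $g$ near $3$ and
$-1$. These windows are
\[ (x_2,x_{-2})\quad\text{and}\quad(x_3,x_{-1}). \]
After the stage, the pieces at $y$ are the right part of $P_0$ and the left part
of $P_1$. Both have endpoints near $0$ and $1$. Near $3/2$ we have
$(f,g)=(x_2,x_1)$, and near $-1/2$ we have $(f,g)=(x_0,x_{-1})$. So the new
windows are $(x_2,x_0)$ at the min end and $(x_1,x_{-1})$ at the max end. The
keys compared on input $y$ are $x_0>x_1$, and both assertions follow. \qed
\end{proof}

\begin{definition}
A triple $(y,u,t)$ with $t\le T-p$ is an \emph{exit} if, on input $y$, register
$u$ holds a proper key after stage $t$, this key next leaves $u$ in a stage
$s\in\{t+1,t+2\}$, and $u$ is a min end in both $S_t$ and $S_s$ or a max end in
both.
\end{definition}

The next lemma is the only place where periodicity is used.

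\begin{lemma}\label{repeat}
Let $(y,u,t)$ be an exit, and let $v$ be the register compared with $u$ in
$S_t$. Then $(y,w,t')$ is bad for some $w\in\{u,v\}$ and $t\le t'\le t+p$.
\end{lemma}
\begin{proof}
Suppose not. One of $u,v$ holds a proper key before stage $t$, so their
comparator in $S_t$ is good at $y$. A good comparator leaves proper keys in both
its registers. By induction, each of $u$ and $v$ is on a comparator good at $y$
in each of the stages $t,\ldots,t+p$.

Assume that $u$ is a min end in $S_t$ and $S_s$; the other case is symmetric.
Let $x$ be the key in $u$ after stage $t$. It is the smaller key in stage $t$,
so by Lemma \ref{rigid}(ii) the window of $v$ after that stage lies above $x$.
In stage $s$ the key $x$ leaves a min end, so it is the larger key there. Hence
the window of $u$ after stage $s$ lies below $x$.

We have $s<t+p$, since $p\ge3$. By Lemma \ref{rigid}(i) the windows only shrink,
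so those of $u$ and $v$ are disjoint before stage $t+p$. But $S_{t+p}=S_t$
compares $u$ with $v$, and by Lemma \ref{rigid}(i) their windows must then
intersect. \qed
\end{proof}

\begin{lemma}\label{exits}
The exits have measure at least $\frac1{18}\bigl(M(T-p-1)-5U\bigr)$.
\end{lemma}
\begin{proof}
Let $1\le t\le T-p-1$, and let $P$ be a piece of a register $u$ after stage $t$.
Let $P'$ be the part of $P$ that stays in $u$ in stage $t+1$. Discard $P$ if $u$
has no comparator in $S_t$, or $P$ is unfair at stage $t+1$, or $P'$ is unfair
at stage $t+2$. Each part of a fair piece has at least a third of its length. So
the discarded pieces have total length at most $U_t+U_{t+1}+3U_{t+2}$.

If $P$ is not discarded, $u$ is on a comparator in each of $S_t$, $S_{t+1}$ and
$S_{t+2}$, and it is the same end in two of them. If it is the same end in $S_t$
and $S_{t+1}$, each $y\in P\setminus P'$ gives an exit $(y,u,t)$. Otherwise each
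$y$ in the part of $P'$ that leaves $u$ in stage $t+2$ gives an exit $(y,u,t)$
or $(y,u,t+1)$. In both cases we obtain exits of measure at least $|P|/9$. Now
sum over $P$ and $t$, and note that each exit is obtained from at most two
values of $t$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{general}}

Charge each exit to a bad triple given by Lemma \ref{repeat}. A bad triple
$(y,w,t')$ is charged at most $2(p+1)$ times, since there are $p+1$ choices of
$t$ and then two choices of $u$. By Lemmas \ref{badmeasure} and \ref{exits},
\[ M(T-p-1)-5U\le36(p+1)\bigl(4U/\varepsilon+320M\bigr). \]
Together with Lemma \ref{entropy}, this gives $T\le Kp(\Delta+1)$ for an
absolute constant $K\ge1$. In other words,
\[ T\ge\log(n+1)-\log T-1+\frac T{Kp}. \]
The first proper key must be able to reach $n+1$ registers, so
$T\ge\log(n+1)\ge\log N-1$. Also $\log T\le\log\log N+1$. The theorem follows
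with $c_0=1/K$. \qed

\section{Conclusions}

For inputs in odd and even registers, periodic merging with reversed comparators
has optimal constant $1+\Theta(1/p)$, while standard networks of any constant
period have constant at least $1.385$. By Corollary \ref{stable}, the faster
networks necessarily disturb an input that is already sorted.

We have not determined the limit of the optimal constant for standard networks
as $p$ grows. It lies between $1.385$ and the value $2$ approached in \cite{pp}.
Our lower bound for standard networks also depends on the odd-even placement of
the inputs, and it would be interesting to know whether some other placement
lets them approach time $\log N$.

\end{document}
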